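\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\poa{{\sf PoA}}
\def\pos{{\sf PoS}}
\def\opt{{\sf OPT}}
\def\F{{\sf F}}

\begin{document}

\title{On the Design of Cost Functions for\\ Colorful Bin Packing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a colorful bin packing game, selfish items are stacked in bins, neighbors must differ in color, and the items in a bin share its unit cost. Under egalitarian or proportional sharing, the prices of anarchy and stability are known to be $3$ for two colors and unbounded for more. We ask whether this inefficiency can be removed by dividing the cost differently, with nonnegative shares that sum to $1$ and depend only on the sequence of sizes and colors in the bin.
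We give a cost function with price of stability $1$ and price of anarchy $4$ for every number $m\geq 3$ of colors. For two colors, we give one with price of stability $1$ and price of anarchy $2$. For any number of colors and items of size at most a known $\delta\leq 1/9$, we give one under which equilibria exist and use at most $\min\{2\,\opt,\ \opt/(1-4\delta)+2\}$ bins.
The absolute ratio $2$ is optimal in both cases: no Borel measurable cost function that guarantees equilibria does better, even for two colors and arbitrarily small items. Our functions use the order of the items in a bin, and for $m\geq 4$ every function that ignores this order has unbounded price of anarchy.
\end{abstract}

\section{Introduction}
Bin packing asks for a partition of items with sizes in $[0,1]$ into few sets of total size at most $1$. It becomes a game when each item chooses its own bin and pays a share of that bin's unit cost \cite{B06}. The number of bins in a pure Nash equilibrium is then compared with the optimum. The worst equilibrium gives the price of anarchy ($\poa$) and the best gives the price of stability ($\pos$).

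Bil\`o, Cellinese, Melideo and Monaco \cite{BCMM} introduced {\em colorful} bin packing games. Here each item has one of $m$ colors, a bin is a stack in which neighbors must differ in color, and an item that changes bin lands on top of the new stack. They studied the {\em egalitarian} cost function, which gives equal shares, and the {\em proportional} one, which gives shares proportional to size. For both, the two prices equal $3$ when $m=2$ and are unbounded when $m\geq 3$. In the unbounded examples, items that could separate those of the most frequent color gather in one cheap bin, and the items of the frequent color are left to occupy a bin each.

In this paper we ask whether the loss is caused by the colors or by the way the cost is divided. {\em Is there a way to split the cost of a bin, looking at that bin only, under which equilibria always exist and are all efficient, whatever the number of colors?}

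The two requirements conflict. To draw a separator out of a crowded bin, a lone item must offer it a very low price. The lone item then pays almost the whole cost of the resulting pair, so it wants to leave. We show that the conflict can be resolved by charging items according to their position in the stack.

\noindent{\bf Our Contribution.}
All our cost functions have nonnegative shares summing to exactly $1$, ignore the names of the players, and treat the colors symmetrically. As in \cite{BCMM}, ratios are absolute unless we call them asymptotic.

For general games, we give a cost function under which any packing can be turned into an equilibrium in polynomial time without adding bins, so that $\pos=1$ (Theorem \ref{thm:fpos}). Its $\poa$ is exactly $4$ for every $m\geq 3$ (Theorem \ref{thm:fpoa}).

For {\em black and white} games, that is, $m=2$, we give a cost function with $\pos=1$ and $\poa=2$ (Theorems \ref{thm:gpos} and \ref{thm:gpoa}).

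For games whose sizes are at most $\delta\leq 1/9$, we give a cost function, depending on $\delta$, under which an equilibrium can be computed in polynomial time. For every $m$, its $\poa$ is $2$ and its asymptotic $\poa$ is at most $1/(1-4\delta)$ (Theorems \ref{thm:hex} and \ref{thm:hpoa}). For $m\geq3$, the two standard functions have unbounded $\poa$ on this class too \cite{BCMM}.

We then prove that every Borel measurable cost function that guarantees equilibria has $\poa\geq 2$, already for two colors and arbitrarily small items (Theorem \ref{thm:two}). Thus our second and third functions are optimal. This bound comes from games with a small optimum, so we also give asymptotic lower bounds (Theorem \ref{thm:asym}). Finally, for $m\geq 3$, a color-symmetric function that guarantees equilibria must use both positions and sizes in order to have bounded $\poa$ (Theorem \ref{thm:blind}).

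For $m\geq 3$ and arbitrary sizes, we do not determine the best constant, which for measurable functions lies between $2$ and $4$. We make no claim about the convergence of improving deviations.

\noindent{\bf Related Work.}
The design of local rules with good equilibria was studied for scheduling in \cite{CKN09} and for networks in \cite{CRV10}. For bin packing without colors, Nong et al.\ \cite{NSCF18} obtained an asymptotic $\poa$ of $3/2$. D\'osa, Kellerer and Tuza \cite{DKT19} improved on this and proved a lower bound of $4/3$ for all rules under which no item prefers an empty bin. Wang and Zhang \cite{WZ22} matched that bound, with $\pos=1$. Their rule sorts each bin by size, charges items by their height, and lets one item cover the deficit of an underfilled bin. Our functions also use heights and a designated payer, but they apply them to the actual order of the stack.

Colored bin packing as an optimization problem is treated in \cite{BBDEKLT15,ACCFJ15} (offline) and \cite{DE14,BDESV18} (online). The color surplus used below is a standard lower bound in that literature, and \cite{BCMM} combines it with the total size to obtain the bound of $3$. We know of no earlier work that designs cost functions for the colorful game.

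\section{Model and Preliminaries}
A game consists of a set $X$ of $n$ items. Item $x$ has a size $s(x)\in[0,1]$ and a color $c(x)$ out of $m\geq 2$ colors. The {\em load} of a set $A$ is $\ell(A)=\sum_{x\in A}s(x)$. A {\em stack} is a nonempty sequence of items, listed from the bottom, that has load at most $1$ and no two consecutive items of the same color. Stacks of one and two items are {\em singletons} and {\em pairs}. The {\em base} $A^-$ of a stack $A$ is $A$ without its top item. A {\em packing} is a partition of $X$ into {\em bins}, each of which can be ordered as a stack. We write $\F$ for its number of bins and $\opt$ for the minimum of $\F$. In examples, $w_s$, $b_s$ and $r_s$ denote white, black and red items of size $s$.

A {\em cost function} assigns nonnegative shares summing to $1$ to the positions of every stack, depending only on its sequence of sizes and colors. It is {\em neutral} if permuting the colors leaves the shares unchanged. It is {\em measurable} if, for each sequence of colors, the shares are Borel functions of the sizes.

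As in \cite{BCMM}, an item may move to an empty bin or to the top of a bin with enough room, and an item next to one of its own color has infinite cost. Such an item gains by moving to an empty bin, so in equilibrium all bins are stacks. An item in a stack never gains from an empty bin. We say that $x$ {\em fits} on $B$ if $\ell(B)+s(x)\leq 1$, and that it {\em can enter} $B$ if moreover the top of $B$ does not have color $c(x)$. Its share on top of $B$ is then its {\em entry price}. Hence a {\em Nash equilibrium} is a partition into stacks in which no item can enter another stack at a price below its current share.

We denote by ${\cal G}_m$ the class of games with at most $m$ colors, and by ${\cal G}_m^\delta$ the subclass with sizes at most $\delta$. A cost function is {\em stable} on a class if each game in the class has a Nash equilibrium. The $\poa$ and $\pos$ of a class are the suprema, over its games, of $\F/\opt$ in the worst and in the best equilibrium. The asymptotic price of anarchy $\poa^\infty$ is the corresponding limit superior as $\opt\to\infty$.

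A bin is {\em light} if its load is at most $1/2$, and {\em heavy} otherwise. An item is {\em big} if its size exceeds $1/2$. The {\em surplus} of color $c$ in $A$ is
$$d_c(A)=|\{x\in A:c(x)=c\}|-|\{x\in A:c(x)\neq c\}|.$$
We write $d_w$ for the surplus of white. A set $A$ is {\em $c$-tight} if $d_c(A)=1$, and {\em tight} if this holds for some $c$, which is then unique. Singletons are tight. An item $x$ of a bin $A$ is {\em loose} if $A$ is either not tight or $c(x)$-tight. A bin $B$ {\em accepts} an item $x$ from another bin if $x$ fits on $B$ and $B$ is not $c(x)$-tight.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] A nonempty set $A$ can be ordered with no two consecutive items of the same color if and only if $d_c(A)\leq 1$ for all $c$. Such an order can be found in polynomial time. If $A$ is $c$-tight, color $c$ fills exactly the odd positions, the top among them.
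\item[(ii)] Two bins of total load at most $1$ can be merged into one, unless both are $c$-tight for the same $c$.
\item[(iii)] If $x$ is loose in a bin $A$, then $A-x$ is a bin or is empty, and $A$ can be ordered with $x$ on top. A bin with at least two items has at least two loose items.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (i) is the standard criterion, also used in \cite{BCMM}. Part (ii) follows because $d_c$ is additive.

For (iii), let $c=c(x)$. Then $d_c(A-x)\leq 0$, and $d_{c'}(A-x)=d_{c'}(A)+1\leq 1$ for $c'\neq c$. Order $A-x$ as a stack. If one end does not have color $c$, make it the top. Otherwise, since $A-x$ is not $c$-tight, two consecutive items both have colors other than $c$. Cut between them and reverse the upper part. In both cases $x$ can now be put on top. The last claim follows from (i).
\end{IEEEproof}

By (i), if $x$ can enter $B$ then $B$ accepts $x$. By (ii) and (iii), moving a loose item to a bin that accepts it gives another packing. If $B$ accepts a loose item of $A$, the two bins are not tight for the same color, so
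\begin{equation}\label{eq:merge}
A\text{ and }B\text{ can be merged, or }\ \ell(A)+\ell(B)>1.
\end{equation}
We also have $\opt\geq\ell(X)$ and $\opt\geq d_c(X)$. In particular, by integrality,
\begin{equation}\label{eq:half}
\ell(X)>(\F-1)/2\quad\text{implies}\quad \F\leq 2\,\opt.
\end{equation}

Under each of our cost functions, only loose items pay a positive share. Looseness always refers to the whole stack, and ties between smallest items are broken by taking the lowest one.

\section{Efficient Nash Equilibria in General Games}
In this section we define a cost function $f$ for arbitrary sizes and colors. Entering a bin of small load will be free, so that it attracts separators. The thresholds are chosen so that an item paying the whole cost of a shared bin can either be avoided or be left with no profitable move.

Call a bin {\em very light} if its load is at most $1/3$. In a stack $A$ with at least two items, the top $z$ pays the first applicable amount in this list:
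$$
\begin{array}{ll}
0 & \text{if $A$ is very light,}\\
0 & \text{if $\ell(A^-)\leq 1/6$ and $z$ is not big,}\\
1/3 & \text{if $A$ is light,}\\
1/2 & \text{if $A^-$ is light,}\\
2/3 & \text{if $|A|\geq 3$,}\\
1 & \text{otherwise ($A^-$ is a big singleton).}
\end{array}
$$
The rest of the cost is charged as follows:
\begin{itemize}
\item if $A$ is tight, to a smallest loose item in the base;
\item if $A$ is light and not tight, to the item just below $z$;
\item if $A$ is heavy and not tight, equally to all items in the base.
\end{itemize}
Thus entering a light stack costs at most $1/2$. Entering a heavy stack costs $2/3$, or $1$ if it is a singleton. Every light stack has a {\em payer} whose share is at least $2/3$, and is $1$ if the stack is very light. The payer has the color of the top if and only if the stack is tight.

\begin{algorithm}[ht]
\caption{Rebalancing a given packing}\label{alg:f}
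\begin{algorithmic}[1]
\While{one of the following steps applies}
\State {\em Merge:} replace two bins by their union, if it is a bin
\State {\em Transfer:} move a loose item $x$ from $A$ to a bin $B$ that accepts it, if $\ell(B)\leq\theta<\ell(A-x)$ for some $\theta\in\{1/3,1/2\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fpos}
Under $f$, any packing can be turned in polynomial time into a Nash equilibrium with no more bins. Hence $f$ is stable and $\pos({\cal G}_m)=1$ for each $m\geq 2$.
\end{theorem}
\begin{IEEEproof}
Run Algorithm \ref{alg:f}. Consider the vector formed by $\F$, the number of very light bins, minus the number of items in them, the number of light bins, and minus the number of items in them. Every step decreases it lexicographically. A merge lowers the first entry. A transfer into a very light bin lowers the second or third. Any other transfer has $\theta=1/2$, keeps the first three entries and lowers the fourth or fifth. So there are at most $(n+1)^5$ steps.

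We now order the final bins. By (\ref{eq:merge}), if an item of $A$ with a positive share can enter $B$, then
\begin{equation}\label{eq:over}
\ell(A)+\ell(B)>1.
\end{equation}
In particular, the item of a singleton cannot move.

{\em Case 1: no bin is very light.} In each pair with a big item, put that item on top. It pays $1/2$. In every other bin with at least two items, put a smallest loose item on top. By Lemma \ref{lem:basic}(iii), the base then has at least half of the load, which is more than $1/6$. So no top of a non-singleton pays $0$ or $1$.

Suppose that $x\in A$ gains by entering $B$. Since $x$ pays at most $2/3$, the bin $B$ is light, and $A$ is heavy by (\ref{eq:over}). Since no transfer applies, $A-x$ is light. It follows that $x$ pays at most $1/2$, whether or not it is the top. Its entry price is then below $1/2$, which forces $B+x$ to be light because $\ell(B)>1/6$. Both $A-x$ and $B+x$ are light, contradicting (\ref{eq:over}).

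{\em Case 2: some bin $P$ is very light.} Let $A$ be another bin such that $A$ and $P$ are not tight for the same color. They cannot be merged, so $\ell(A)>2/3$. There is at most one loose $x\in A$ for which $P$ is not $c(x)$-tight. Indeed, the smaller of two such items would have size at most $\ell(A)/2$, and it could be transferred to $P$ with $\theta=1/3$.

If $P$ is not tight, all other bins are therefore big singletons. Entering them costs $1$, so any order of $P$ gives an equilibrium.

Let $P$ be tight, say white-tight. Then every bin is white-tight, or is a big singleton, or is a pair of load above $2/3$ formed by a nonwhite item $x$ and a white item $u$. Order these pairs as $(x,u)$. All tops are now white, except in big singletons, so no white item gains by moving. Nonwhite items in white-tight bins pay nothing.

It remains to consider the item $x$ of such a pair. If $x$ is big, it pays nothing. Otherwise it pays $1/2$, since $s(x)\leq 1/6$ implies that $u$ is big. If it gains by entering $B$, then $B+x$ is light or $\ell(B)\leq 1/6$. By (\ref{eq:over}), the first alternative gives $s(u)>1/2\geq\ell(B)$ and the second gives $s(u)>1/3\geq\ell(B)$. In either case a transfer applies, a contradiction.
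\end{IEEEproof}

\begin{theorem}\label{thm:fpoa}
Under $f$, $\poa({\cal G}_m)=4$ for each $m\geq 3$, and $\poa({\cal G}_2)=3$.
\end{theorem}
\begin{IEEEproof}
Fix a Nash equilibrium. If it has at most two light bins, then $\F-2<2\,\opt$, so $\F\leq 3\,\opt$. Assume that it has at least three. The payer of a light bin fits on every other light bin and would gain there, so it has the color of all their tops. Hence all these tops and payers have one color, say white, and all light bins are white-tight.

Let $T$ be a bin of minimum load $t$. If $t>1/3$, then $\F<3\,\opt$. So let $t\leq 1/3$, in which case the payer of $T$ pays $1$. Call a bin {\em foreign} if it is not white-tight. Foreign bins are heavy, and we have three facts.

{\em (a) If a foreign bin $A$ has a nonwhite top, then $\ell(A)>1-t$ and the top pays at least $1/2$.} Suppose $\ell(A)\leq 1-t$. If $A$ is a singleton, its item gains by entering $T$. Otherwise the payer of $T$ gains by entering $A$. So $\ell(A)>1-t\geq 2/3$, which excludes the prices $0$ and $1/3$.

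{\em (b) A nonwhite item with a positive share has size above $1/3-t$, and it is big if $t\leq 1/6$. If its share is at least $1/2$, its size is above $1/2-t$.} Otherwise it gains by entering $T$.

{\em (c) In a foreign bin that is not tight, every nonwhite item has a positive share or is big.} This follows from (a) for the top and from the definition of $f$ for the base.

{\em Case 1: $t\leq 1/6$.} A tight foreign bin with at least three items has two nonwhite items with positive shares. By (b) both would be big, which is impossible. With (b) and (c), this shows that each foreign bin has exactly one nonwhite item and that this item is big. Let there be $a$ foreign and $k$ white-tight bins. Then $a\leq\opt$ and $k-a\leq d_w(X)\leq\opt$, so $\F=k+a\leq 3\,\opt$.

In the remaining cases we use a weight $W(A)=\ell(A)+\gamma\, d_w(A)$ with $\gamma\geq 0$. It is additive and at most $1+\gamma$ on every stack, so $W(X)\leq(1+\gamma)\opt$.

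{\em Case 2: $t>1/6$ and $m=2$.} Take $\gamma=1/2-t$. White-tight bins have $W\geq 1/2$. So do bins with $d_w=0$, which are heavy, and black-tight bins, by (a). Hence $\F\leq 2(1+\gamma)\opt\leq 3\,\opt$.

{\em Case 3: $t>1/6$ and $m\geq 3$.} If $t\geq 1/4$, then $\F\leq 4\,\opt$. Otherwise take $\gamma=(1-4t)/3$. Then
$$t+\gamma=\frac{1-t}{3}=\frac{1+\gamma}{4},$$
so it suffices to show that each bin $A$ of the equilibrium has $W(A)\geq t+\gamma$. This is clear for white-tight bins.

Let $A$ be foreign and tight. We claim that $|A|\leq 3$. Suppose $A$ is not a singleton. If its base were heavy, its top would pay $2/3$ and would gain by entering $T$. So the base is light, and by (a) its smallest loose item pays $1/2$. By (b), all loose items in the base have size above $1/4$, so there is only one. This proves the claim, and (a) gives
$$W(A)>1-t-3\gamma=3t>t+\gamma.$$

Let $A$ be not tight, with $j$ nonwhite items. By (b) and (c), $j(1/3-t)\leq\ell(A)$, and therefore
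$$\ell(A)-j\gamma\ \geq\ \ell(A)\,\frac{t}{1-3t}.$$
If the top is nonwhite, we use $d_w(A)\geq -j$, $\ell(A)>1-t$ and $t/(1-3t)>1/3$ to get $W(A)>(1-t)/3$. If the top is white, we use $d_w(A)\geq 1-j$ and $\ell(A)>1/2>1-3t$ to get $W(A)>\gamma+t$. This proves the upper bounds.

{\em Tightness.} Let $q\geq 1$ and $\eta=1/(4q)$. For $m\geq 3$, take $q$ stacks $(b_{1/6},r_{1/6},b_{1/6},w_\eta)$ and $3q$ stacks $(w_{1/6},b_\eta,w_0)$. All tops are white and the items $b_\eta$ pay nothing. The other nonwhite items pay $1/6$ and face entry prices of at least $1/3$. So this is an equilibrium with $4q$ bins. The items can be packed into $q$ stacks
$$(w_{1/6},b_{1/6},w_{1/6},r_{1/6},w_{1/6},b_{1/6},w_0)$$
and one stack holding the remaining $3q$ black and $3q$ white items.

For $m=2$, take $q$ singletons $(b_1)$ and $2q$ stacks $(w_0,b_\eta,w_0)$. White items can enter only the singletons, at price $1$, the items $b_1$ fit nowhere, and the items $b_\eta$ pay nothing. This equilibrium has $3q$ bins, while $q$ stacks $(w_0,b_1,w_0)$ and one further stack suffice.
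\end{IEEEproof}

\section{Efficient Nash Equilibria in Black and White Games}
With two colors, the ratio can be lowered to $2$. Call a bin {\em odd} or {\em even} according to its number of items. A bin is now tight exactly when it is odd, and an even bin can be ordered with either color on top. We use this freedom to block items with large shares.

Call a bin {\em needy} if it is light and odd. Under the cost function $g$, the top of a stack $A$ with at least two items pays
$$
\begin{array}{ll}
(1-\ell(A^-))/10 & \text{if $A^-$ is a big singleton,}\\
1/20 & \text{if $A^-$ is needy,}\\
2/3 & \text{if $A$ is needy,}\\
1/2 & \text{otherwise.}
\end{array}
$$
The first amount is below $1/20$. The rest of the cost is charged to the {\em payer}, which is a smallest item among those in odd positions of the base. There is one exception: if $A$ is heavy and even and $|A|\geq 4$, the payer splits the rest equally with a smallest item among those in even positions of the base.

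Call a bin {\em restless} if it is a pair, or if it is light and even. The payer of a restless stack pays at least $19/20$ and differs in color from the top. The only other items paying more than $1/2$ are those of singletons and the tops of needy stacks.

\begin{theorem}\label{thm:gpos}
The function $g$ is stable on ${\cal G}_2$, and $\pos({\cal G}_2)=1$.
\end{theorem}
\begin{IEEEproof}
Among the optimal packings, choose one that lexicographically minimizes $(\Phi_1,\Phi_2,\Phi_3)$. Here $\Phi_1$ is the total size of the big singletons, $\Phi_2$ is the number of needy bins, and $\Phi_3$ is the number of items in light bins.

{\em Step 1: if some bin $T$ is needy, then no even bin $A$ has four or more items.} Suppose otherwise, with $T$ white-tight. The two bins cannot be merged, so their total load exceeds $1$. We repack them into two bins that are neither needy nor singletons, which lowers $\Phi_2$ and keeps $\Phi_1$.

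If $A$ has a big item, move a black item that is not big from $A$ to $T$. Then $T$ is even and $A$ is still heavy.

Otherwise, as long as $T$ is light and $|A|\geq 4$, move a smallest black and a smallest white item from $A$ to $T$. They fit, since their total size is at most $\ell(A)/2$. If $T$ becomes heavy, we are done. If not, $A$ ends as a heavy pair and $|T|\geq 3$. Exchange the black item of $A$ with a black item of $T$. If $T$ is still light, exchange the white item of $A$ with a white item of $T$. Each exchange adds at most $1/2$ to a light bin and leaves in $A$ two items that are not big. After both exchanges $T$ would contain the heavy pair, so $T$ ends heavy.

{\em Step 2: the bins can be ordered so that no payer of a restless bin can enter another bin.} Let $E$ be restless. It cannot happen that a white and a black item of $E$ are accepted by two different bins. If $E$ is a pair, moving both items would save a bin. If not, $E$ is light and even, so it is the only light bin by Lemma \ref{lem:basic}(ii). Moving both items would then lower $\Phi_3$ without raising $\Phi_1$ or $\Phi_2$. Hence one of the following holds:
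\begin{itemize}
\item[(A)] for some color, no item of $E$ with that color is accepted by another bin;
\item[(B)] exactly one other bin $C(E)$ accepts items of $E$. It accepts items of both colors, so it is even.
\end{itemize}
Form a directed graph on the even bins, with an arc from $E$ to $C(E)$ in case (B). Suppose that it has a directed cycle of length at least three, and let $C$ be a bin of minimum load on the cycle. Some $E\neq C$ on the cycle has $C(E)\neq C$. An item of $E$ accepted by $C(E)$ is also accepted by $C$, contradicting (B).

Since all outdegrees are at most $1$, the underlying simple graph is a forest, and each component has at most one vertex of outdegree $0$. In particular, each component has at most one bin of type (A). We can therefore choose the top colors so that adjacent bins have different top colors, and so that each bin of type (A) has an unaccepted color in its odd positions. In case (B), the payer of $E$ then has the top color of $C(E)$. Order the odd bins as stacks in any way.

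{\em Step 3: the result is an equilibrium.} Suppose that $x\in A$ gains by entering $B$. By (\ref{eq:merge}) and optimality, $A$ is not a singleton. By Step 2, $x$ is not the payer of a restless bin. We show that moving $x$ improves $(\Phi_1,\Phi_2)$.

If $B$ is a big singleton, the move removes $\ell(B)$ from $\Phi_1$. It creates a big singleton only if $A=(y,x)$ with $y$ big. In that case $x$ gains only if $s(y)<\ell(B)$. So $\Phi_1$ decreases.

If $B$ is needy, then $x$ pays more than $1/20$, so $A$ is not a pair. By Step 1, $A$ is odd. The move makes both bins even, which lowers $\Phi_2$ and keeps $\Phi_1$.

In all other cases the entry price is at least $1/2$. Then $x$ is the top of a needy bin, the entry price is exactly $1/2$, and $B+x$ is not needy. Again the move lowers $\Phi_2$ and keeps $\Phi_1$.
\end{IEEEproof}

\begin{theorem}\label{thm:gpoa}
Under $g$, $\poa({\cal G}_2)\leq 2$.
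\end{theorem}
\begin{IEEEproof}
Fix a Nash equilibrium. We may assume $\F\geq 3$.

Suppose first that no bin is needy, so that all light bins are restless. Two of them cannot have the same top color, since the payer of one would gain by entering the other. So there are at most two. If there is at most one, (\ref{eq:half}) applies. If there are two, their payers differ in color. Take a heavy bin $H$. One of the two payers differs in color from the top of $H$, so it must not fit on $H$. Its bin and $H$ have total load above $1$, and (\ref{eq:half}) applies again.

Now let $T$ be a needy bin of minimum load $t\leq 1/2$, say white-tight. A black item paying more than $1/20$ must not fit on $T$. Its size therefore exceeds $1-t$, and it is big. This restricts the bins that are not white-tight.
\begin{itemize}
\item A black-tight bin is a singleton of load above $1-t$. A longer one would have two black items paying at least $1/3$.
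\item Every even bin is restless. In a heavy even bin with at least four items, the smallest black item of the base pays at least $1/4$. It is big, so it is the only black item of the base. The top is then black and pays $1/2$, so it would be big too.
\item All even bins, with at most one exception, have load above $1-t$. Indeed, an even bin of load at most $1-t$ has a white payer and a black top. The top of $T$ pays at least $2/3$ and can enter it, so the entry price is $2/3$ and the bin is light. If there were two such bins, the payer of one would gain by entering the other.
\end{itemize}

Let $\beta$ be the minimum size of a black singleton, with $\beta=\infty$ if there is none. Call a black item {\em wide} if its size is at least $\beta$, and a white item {\em thin} if its size is at most $1-\beta$. A thin item can enter that singleton, so it pays at most $(1-\beta)/10<1/20$. In a white-tight bin, and in an even bin with a white payer, some smallest white item pays at least $1/3$. These bins therefore have no thin item. So a thin item lies on top of a pair with a big black bottom $y$. It pays $(1-s(y))/10\leq(1-\beta)/10$, and hence $y$ is wide.

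Let $\gamma=1-2t\geq 0$ and define
$$
W(x)=\begin{cases}
s(x) & \text{if $x$ is thin or wide,}\\
s(x)+\gamma & \text{if $x$ is white and not thin,}\\
s(x)-\gamma & \text{if $x$ is black and not wide.}
\end{cases}
$$
In any stack with a wide item, all white items are thin, so the weight is at most $1$. Any other stack $A$ has weight at most $\ell(A)+\gamma\, d_w(A)\leq 1+\gamma$. Thus $W(X)\leq 2(1-t)\opt$.

In the equilibrium, a white-tight bin has weight at least $t+\gamma=1-t$. Every other bin has weight at least its load. Let $\F'\geq\F-1$ be the number of bins other than the possible exceptional even bin. If one of these $\F'$ bins is not white-tight, then $W(X)>(1-t)\F'$. So $\F'<2\,\opt$ and $\F\leq 2\,\opt$. Otherwise $\F'=d_w(X)\leq\opt$, and $\F\leq\opt+1\leq 2\,\opt$.
\end{IEEEproof}

\section{Efficient Nash Equilibria in Games with Small Items}
We return to an arbitrary number of colors. Fix $0<\delta\leq 1/9$ and let $\theta=1-4\delta$, so that $\theta\geq 5\delta$ and $\theta>1/2$. In a game of ${\cal G}_m^\delta$, call a stack {\em roomy} if its load is at most $\theta$, and {\em crowded} otherwise. Every item fits on a roomy stack, and a crowded stack has at least six items.

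Under the cost function $h_\delta$, the top of a stack $A$ with at least two items pays
$$
\begin{array}{ll}
0 & \text{if $A^-$ is roomy and tight,}\\
1/4 & \text{if $A^-$ is roomy and not tight,}\\
1/2 & \text{if $A^-$ is crowded.}
\end{array}
$$
If $A$ is crowded, the rest is split equally among all loose items in the base. If $A$ is roomy, it is split equally among the loose items in the base that occupy position $1$ or $2$.

In a crowded stack, each item of the base pays at most $1/4$. If the stack is not tight, at least five items share at most $1$. If it is tight, it has at least seven items and its base is not tight, so at least three items share at most $3/4$.

\begin{algorithm}[ht]
\caption{An equilibrium for a game in ${\cal G}_m^\delta$ under $h_\delta$}\label{alg:h}
\begin{algorithmic}[1]
\State $Y\leftarrow X$; let white be a most frequent color
\While{$d_w(Y)\geq 2$}\label{ln:loop}
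\State Move a white item from $Y$ to a new stack $A$
\While{$A$ is roomy and $Y$ has a nonwhite item}
\State Move a nonwhite, then a white item from $Y$ to $A$
\EndWhile
\EndWhile
\State Order $Y$ so that consecutive items differ in color\label{ln:order}
\State While the sequence has load above $\theta$, cut off its shortest prefix of load above $\theta$ as a stack; let $P$ be the remainder
\If{some prefix was cut off, the last one being $Q$}
\State If $|P|\leq 3$, append $P$ to $Q$; otherwise, if $P$ is tight, move its bottom item onto $Q$\label{ln:fix}
\EndIf
\State \Return all stacks, including what is left of $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hex}
For each $m\geq 2$ and $0<\delta\leq 1/9$, Algorithm \ref{alg:h} computes in polynomial time a Nash equilibrium under $h_\delta$ of any game in ${\cal G}_m^\delta$.
\end{theorem}
\begin{IEEEproof}
Each round of the loop at line \ref{ln:loop} builds a white-tight stack of load at most $\theta+2\delta$ and lowers $d_w(Y)$ by $1$. White keeps a strict majority in $Y$ throughout, so white items do not run out. At line \ref{ln:order} all surpluses of $Y$ are at most $1$, and $Y$ is white-tight if the loop was entered. After line \ref{ln:fix}, $Q$ is still a segment of the sequence and has load at most $\theta+4\delta=1$. So the output is a partition into stacks.

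If no prefix is cut off, there is either a single stack or only white-tight stacks. In the latter case only white items pay and all tops are white, so we have an equilibrium.

Otherwise $Y$ contained a nonwhite item, so all stacks built in the loop are crowded. If nothing is left of $P$, all stacks are crowded. Then all shares are at most $1/2$ and all entry prices equal $1/2$.

In the remaining case, $P$ ends roomy and not tight, with at least four items. Again all shares are at most $1/2$, so nobody gains by entering a crowded stack. Entering $P$ costs $1/4$. An item outside $P$ pays more only if it is a top with a crowded base. Such an item is the top of a stack built in the loop, or the item moved at line \ref{ln:fix}. In the first case it is white, and so is the top of $P$, because $Y$ was white-tight. In the second case it has the top color of $P$, because $P$ was tight. So it cannot enter $P$.
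\end{IEEEproof}

\begin{theorem}\label{thm:hpoa}
Let $m\geq 2$ and $0<\delta\leq 1/9$. Under $h_\delta$, each Nash equilibrium of a game in ${\cal G}_m^\delta$ is optimal or has at most two roomy bins, and it satisfies
$$\F\leq\min\left\{2\,\opt,\ \frac{\opt}{1-4\delta}+2\right\}.$$
\end{theorem}
\begin{IEEEproof}
Suppose that some roomy bin $T$ is tight, say white-tight. Every nonwhite item outside $T$ can enter it for free, so it must pay nothing. The bottom of each stack pays a positive share, so all tight bins are white-tight. In a bin that is not tight and has at least three items, the two lowest items pay positive shares. One of them is nonwhite, so there is no such bin. A pair would have a white bottom, hence a nonwhite top. The bottom of $T$ pays at least $3/4$ and could enter that pair at price $1/4$, so there is no pair either. All bins are thus white-tight, and $\F=d_w(X)\leq\opt$.

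Now suppose that no roomy bin is tight, and assume as we may that $\F\geq 3$. If at most one bin is roomy, (\ref{eq:half}) gives $\F\leq 2\,\opt$. Suppose at least two are roomy. In a roomy bin with three or more items, the two lowest pay at least $3/8$ each, and one of them can enter another roomy bin at price $1/4$. So all roomy bins are pairs.

The bottom of a pair pays $1$, so it has the top color of every other pair. With three pairs, all their tops and bottoms would have one color. Hence there are exactly two, and their bottoms differ in color. Given a crowded bin, one of these bottoms differs in color from its top and so must not fit on it. Those two bins have total load above $1$, and (\ref{eq:half}) again gives $\F\leq 2\,\opt$.

Finally, at least $\F-2$ bins are crowded, so $\theta(\F-2)\leq\opt$.
\end{IEEEproof}

\section{Lower Bounds on the Efficiency of Cost Functions}
We first show that the ratio $2$ cannot be improved. When the total size is slightly above $1$, a stable function must allow an equilibrium with at least two bins. Each share involved sees only some of the items, and for this reason such an equilibrium survives at some point where the total size is exactly $1$.

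\begin{theorem}\label{thm:two}
Let $\delta>0$. Under every measurable cost function that is stable on ${\cal G}_2^\delta$, $\poa({\cal G}_2^\delta)\geq 2$.
\end{theorem}
\begin{IEEEproof}
Choose $n=2q\geq 4$ with $1/(n-1)\leq\delta$. Consider $q$ black and $q$ white items with size vector ${\bm s}\in U=(0,1/(n-1))^n$. Any $n-1$ items with such sizes have load below $1$.

Suppose that, for some ${\bm s}\in U$, an equilibrium has a bin with exactly $n-1$ items. Say that this bin is black-tight, so that the other bin is a white singleton. Add two copies of that singleton. White singletons cannot enter each other, so we obtain an equilibrium with four bins. Its $q$ black and $q+2$ white items form two white-tight stacks, of $3$ and $n-1$ items, and we are done.

Otherwise, every ${\bm s}\in U$ with $\sum_i s_i>1$ has an equilibrium in which each bin has at most $n-2$ items. Let $K\subset U$ be a closed $(n-1)$-dimensional ball in the hyperplane $\sum_i s_i=1$. Let $\varphi({\bm s})$ be the share of a given item in a given stack of at most $n-1$ of the items. This is a bounded Borel function that does not depend on some coordinate. Deleting that coordinate maps the hyperplane affinely and bijectively onto $\mathbb{R}^{n-1}$. Continuity of translations in $L^1(\mathbb{R}^{n-1})$ therefore gives
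$$\lim_{\varepsilon\downarrow 0}\int_K|\varphi({\bm s}+\varepsilon{\bm 1})-\varphi({\bm s})|\,d{\bm s}=0,$$
where ${\bm 1}=(1,\ldots,1)$. There are finitely many functions $\varphi$, and $L^1$ convergence implies almost everywhere convergence along a subsequence. So there are a point ${\bm s}\in K$ and a sequence $\varepsilon_j\downarrow 0$ such that $\varphi({\bm s}+\varepsilon_j{\bm 1})\to\varphi({\bm s})$ for every $\varphi$.

Some fixed partition into stacks of at most $n-2$ items is an equilibrium at ${\bm s}+\varepsilon_j{\bm 1}$ for infinitely many $j$. Any move creates a stack of at most $n-1$ items, so the capacity never forbids a move in $U$. The equilibrium conditions are thus a fixed list of weak inequalities between functions $\varphi$, and they also hold at ${\bm s}$. At that point $\opt=1$ and $\F\geq 2$.
\end{IEEEproof}

The proof uses that sizes are arbitrary reals, and it produces games with $\opt\leq 2$. The next theorem gives bounds for large optima. Parts (i) and (iii) use packings in which no item can move, so that the shares are irrelevant, in the spirit of the bound of \cite{DKT19}. Part (i) shows that the ratio $4/3$ achievable without colors \cite{WZ22} is out of reach here.

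\begin{theorem}\label{thm:asym}
The following bounds hold.
\begin{itemize}
\item[(i)] Under every cost function, $\poa^\infty({\cal G}_2)\geq 5/3$.
\item[(ii)] For $m\geq 4$, under every neutral cost function that is stable on ${\cal G}_m$, $\poa^\infty({\cal G}_m)\geq 2$.
\item[(iii)] For $0<\delta\leq 1/9$, under every cost function, $\poa^\infty({\cal G}_2^\delta)\geq 1+3\delta/4$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Let $e=1/11$ and $\eta=e/(2q)$. Take $q$ pairs $(b_{7e},w_0)$, $2q$ pairs $(b_{5e},w_{2e})$, and the pairs $(b_{5e+i\eta},w_{e-(i-1)\eta})$ for $1\leq i\leq 2q$. All tops are white, all loads exceed $6e$, and all black items have size at least $5e$. So this is an equilibrium with $5q$ bins.

Repack the items into $q$ stacks $(w_{2e},b_{7e},w_{2e})$ and the stacks $(b_{5e},w_{e-i\eta},b_{5e+i\eta})$ for $1\leq i\leq 2q$. The remaining $q-1$ items $w_0$ go on top of distinct stacks of the second kind, and $w_e$ takes one more bin. Hence $\opt\leq 3q+1$.

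(ii) All items in this part have size $1/3$. By neutrality, the top of any pair pays the same amount $\tau$, and any stack of three distinct colors has the same shares $(p_1,p_2,p_3)$. We claim that $p_1,p_2\leq\tau$. Take an equilibrium of the game with four items of distinct colors. If it consists of a triple and a singleton, the claim is an equilibrium condition. If it consists of two pairs, the condition for a bottom item gives $1-\tau\leq p_3=1-p_1-p_2$. Otherwise it has two singletons, and $\tau=1$.

By the claim, $q$ stacks $(b,r,w)$ and $3q$ singletons $(w)$ form an equilibrium with $4q$ bins. The same items fill $q$ stacks $(w,b,w)$ and $q$ stacks $(w,r,w)$.

(iii) Let $k=\lceil 1/\delta\rceil\geq 9$ and let $q$ be a multiple of $2k(k+1)$. Take a black and white stack with $k-1$ items of size $1/(k+1)$ and one of size $1/k$. Use $q/2$ copies of it and $q/2$ copies with the colors exchanged. Each has free space below $1/(k+1)$, so they form an equilibrium. Each size occurs equally often in both colors, so packing the two sizes separately takes $q(k-1)/(k+1)+q/k$ bins. The ratio is at least $1+(k-1)/(k^2+1)$. This exceeds $1+3\delta/4$, because $\delta<1/(k-1)$ and $(k-1)^2/(k^2+1)\geq 64/82$.
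\end{IEEEproof}

Combining these bounds with the previous two sections, we obtain the following.

\begin{corollary}
Let $m\geq 2$ and $0<\delta\leq 1/9$. On each of the classes ${\cal G}_2$ and ${\cal G}_m^\delta$, the minimum $\poa$ of a stable measurable cost function is exactly $2$. On ${\cal G}_m^\delta$, the best $\poa^\infty$ of a stable cost function is $1+\Theta(\delta)$, uniformly in $m$.
\end{corollary}

We finish with the information that a good cost function needs. A cost function {\em ignores order} if the share of an item is determined by its size, its color, and the multiset of (size, color) pairs in its bin. The egalitarian and proportional functions are of this kind. It {\em ignores sizes} if the shares are determined by the sequence of colors.

\begin{theorem}\label{thm:blind}
The value $\poa({\cal G}_m)$ is unbounded under each of the following cost functions:
\begin{itemize}
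\item[(i)] any function that ignores order, if $m\geq 4$;
\item[(ii)] any neutral function that ignores order, if $m\geq 3$;
\item[(iii)] any neutral function that ignores sizes and is stable on ${\cal G}_m$, if $m\geq 3$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For (i) and (ii) we use items of size $0$. Let $\tau(c,c')$ be the share of color $c'$ in a pair with color $c$, so that $\tau(c,c')+\tau(c',c)=1$. There are distinct colors $w,b,r$ with $\tau(w,b)>0$ and $\tau(w,r)>0$. In (ii) this holds because all values are $1/2$. In (i), four colors give at least six positive values, and two of these have the same first argument.

Take a stack formed by $q$ repetitions of $(b,r)$ and a white top, together with $2q$ white singletons. Each nonwhite item pays at most $1/q$ and all tops are white. For large $q$ this is an equilibrium with $2q+1$ bins, while $\opt=1$.

For (iii), let $\tau$ be the share of the top of a pair. An equilibrium of three items of size $1/2$ and distinct colors contains a singleton. Some other item pays at least $1/2$ and can enter it, so $\tau\geq 1/2$. Now take the full stack formed by $q$ repetitions of $(w,b,r)$, with all sizes equal to $1/(3q)$. At most one of its items pays more than $1/2$. Let $c$ be the color of that item, or white if there is none. Adding $q+1$ singletons of color $c$ and the same size gives an equilibrium with $q+2$ bins. Its $4q+1$ items form a $c$-tight sequence, which can be cut into two stacks. So $\opt\leq 2$.
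\end{IEEEproof}

\end{document}
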